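# Conditional Lower Bounds on the Training Set Size for Efficient Minimum Error Subspace Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subspace Method (SM) represents each of $K$ classes of $d$-dimensional patterns by a $p$-dimensional subspace. If some such recognizer makes no errors, about $Kdp$ training patterns suffice to approach the minimum error. The standard polynomial-time guarantee asks for about $Kd^2$, as many as an unrestricted quadratic classifier needs. Under average-case hardness hypotheses, we show that no efficient learning rule closes this gap.

Let $K$ be even and polynomially bounded in $d$, and let $p$ lie between a constant multiple of $\log Kd$ and $d/2$. Then, for infinitely many $d$, every polynomial-time method has an error probability of nearly $1/2$ or more on some separable problem, whatever form its recognizer takes. Hardness of sparse parity with noise gives this for $Kd^{4/3-\varepsilon}$ training patterns. Hardness of Goldreich's generator with an explicit six-input predicate, at all subquadratic exponents of the output length, gives it for $Kd^{2-\varepsilon}$ patterns. The exponent 2 is the best possible. For two classes and $p=1$, we derive the same exponent from the conjectured hardness of detecting a planted direction in Gaussian data.

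## 1 Introduction

The Subspace Method (SM) assigns a pattern to the class whose subspace receives its largest projection [1]. Much of its appeal lies in its economy. It has fewer than $Kdp$ free parameters, whereas general quadratic discriminant functions have about $Kd^2/2$. Kohonen's Learning Subspace Method (LSM) and the Minimum Error Learning Subspace method (MELS) of Watanabe and Katagiri [2] adjust these few parameters to reduce the error probability. The guarantee stated for MELS concerns a local minimum and an infinite supply of data. It leaves open whether any feasible rule can approach the global minimum from a training set whose size matches the number of parameters.

Learning theory has since found tasks in which efficient algorithms need more data than inefficient ones [3–7]. SM is an unlikely candidate for such a task. It is a low-rank matrix model, and convex relaxations often learn such models from nearly minimal data. In the separable case, there is not even noise to contend with.

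We prove, conditionally, that the gap is nevertheless real. Our main tool is a *doubling construction*, which turns a local pseudorandom generator into a separable problem with subspaces of logarithmic dimension. It hides each label in a sequence of bets whose total gain is exactly that label. Three hardness hypotheses, stated in Section 3.1, give lower bounds with exponents $4/3$, $3/2$ and $2$ in $d$. The first two concern previously studied generators. The third concerns a one-input extension of the second generator. Under the third, the worst-case data requirement of efficient SM design equals that of an unrestricted quadratic classifier, up to a factor $d^{\varepsilon}$. We also treat one-dimensional subspaces.

## 2 Conventional Subspace Design

### 2.1 Subspace Recognizers and Design Methods

Let $\mathbf P_s$ be the orthogonal projection onto a $p$-dimensional subspace of $\mathbb R^d$, for $s=1,\dots,K$. The discriminant functions of SM are

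$$g_s(\mathbf x)=\|\mathbf P_s\mathbf x\|^2. \tag{1}$$

A *problem* is a probability distribution on labeled patterns. It is *$(K,d,p)$-separable* if the subspaces can be chosen so that, with probability one, the true class has strictly the largest value of (1). Its minimum error probability is then zero.

A *design method* is a randomized algorithm that receives $K$, $p$, a training set of $m$ independent labeled patterns, and an independent test pattern. It returns a class. Its *error probability* is averaged over all these random choices. It is *efficient* if its running time is polynomial in the input length.

The method need not use subspaces at all. The definition covers LSM and MELS with any efficiently computed learning coefficients and polynomially many updates and restarts. It also covers kernel machines and neural networks trained in polynomial time.

### 2.2 A Short Survey of Known Bounds

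Two upper bounds for separable problems are standard.

First, the errors of (1) on $m$ patterns are determined by the signs of $m(K-1)$ quadratic polynomials in $Kdp$ base vector coordinates. Warren's bound [8] and the usual uniform convergence argument [9] show that any recognizer consistent with the training set attains error probability $\alpha$ once

$$m=O\!\left(Kdp\log K\cdot\alpha^{-1}\log\alpha^{-1}\right). \tag{2}$$

This gives no efficient way of finding the recognizer.

Second, one may replace each $\mathbf P_s$ by an arbitrary symmetric matrix $\mathbf A_s$. Minimize $\sum_s\|\mathbf A_s\|_F^2$ subject to $\mathbf x^T(\mathbf A_s-\mathbf A_{s'})\mathbf x\ge1$ for every training pattern $\mathbf x$ of class $s$ and every $s'\ne s$. This convex quadratic program is solvable in polynomial time. Its solution is determined by at most $Kd(d+1)/2$ patterns, so the leave-one-out argument bounds its error probability by

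$$\frac{Kd(d+1)}{2(m+1)}. \tag{3}$$

Earlier lower bounds do not decide between (2) and (3). The hardness of fitting two hyperplanes [10] or a low-rank matrix [11] restricts only methods that must return a model of that form. The gaps in [3, 4] concern specially constructed classes. Those in [5, 6] concern noisy sparse halfspaces and noisy tensors.

The closest earlier work is of two kinds. Daniely and Vardi [7] derive hardness of learning from local generators by using output bits as labels. For SM this is not enough, because a bounded low-rank matrix with a constant margin is learned by convex programming from a nearly linear number of entries [12]. Davis, Díaz and Wang [13] give evidence for a gap between $d$ and $d^2$ in clustering two Gaussians with unknown covariance; see also [14]. We use a version of their problem in Section 3.4.

## 3 Lower Bounds for Minimum Error Subspace Design

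### 3.1 Hardness Hypotheses

Call a predicate $P:\{\pm1\}^k\to\{\pm1\}$ *split* if $P=FG$, where $F$ and $G$ are $\pm1$-valued and have degree at most two as real polynomials. One such factor is

$$Q(\zeta_1,\dots,\zeta_4)=\tfrac12\left[\zeta_1(\zeta_3+\zeta_4)+\zeta_2(\zeta_3-\zeta_4)\right]. \tag{4}$$

Fix $P$ and an efficiently computable noise rate $\xi=\xi(n)$. For a *seed* $\mathbf z\in\{\pm1\}^n$, a *planted record* is a pair $(I,r)$. Here $I=(i_1,\dots,i_k)$ is a uniform tuple of distinct indices, and $r$ is $P(z_{i_1},\dots,z_{i_k})$ with its sign reversed with probability $\xi$. In a *null record*, $r$ is an independent fair sign. For $\xi=0$, this is Goldreich's generator [15].

**Hypothesis $H(P,\xi,c)$.** *For every $s<1+c$, no randomized polynomial-time algorithm distinguishes $\lfloor n^s\rfloor$ independent planted records of one uniform seed from as many null records, with both error probabilities tending to zero.*

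Our result applies to any split predicate and any $0<c\le1$ with $\xi\le n^{-2c}$. Three instances are of interest.

| | Predicate | $\xi$ | Exponent $1+c$ |
|---|---|---|---|
| h1) | $\zeta_1\zeta_2\cdot\zeta_3\zeta_4$ | $n^{-2/3}$ | $4/3$ |
| h2) | $Q(\zeta_1,\dots,\zeta_4)\cdot\zeta_5$ | $0$ | $3/2$ |
| h3) | $Q(\zeta_1,\dots,\zeta_4)\cdot\zeta_5\zeta_6$ | $0$ | $2$ |

Instance h1) is sparse parity with noise [16, 17]. Its parameters lie in the customary range, where linear dependencies among the records are too long to survive the noise. The weaker hypothesis with any fixed $0<c<1/3$ and $\xi=n^{-2c}$ still gives a polynomial gap. The predicate in h2) was proposed by Lombardi and Vaikuntanathan [18].

To our knowledge, the predicate in h3) has not been singled out before, so this is the least tested of the three. All its Fourier terms have degree four. The lower bounds for statistical algorithms [19] and sum-of-squares refutations [20] therefore extend to nearly $n^2$ records. Its rational degree over $\mathbb F_2$ is two, so the linearization attack [21] also needs about $n^2$ records. These facts are evidence for h3), not a proof of it.

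### 3.2 Formalization of the Doubling Construction

Let $K=K(d)\ge2$ be even, at most polynomial in $d$, and computable in time polynomial in $d$. Given $n$, put

$$d=n\lceil\log_2n\rceil^3,\qquad L=\lceil2\log_2Kd\rceil,\qquad M=nq, \tag{5}$$

where $q=q(n)$ is an efficiently computable integer with $1\le q\le n$ and $q^2\xi\le1$. Thus $L=O(\log n)$.

For $0\le w\le n$, let $\mathcal Z_w$ be the uniform distribution on seeds with exactly $w$ negative entries. Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$. With $\zeta_0=1$, fix rational coefficients such that

$$F(\zeta)=\sum_{l,l'=0}^kF_{l,l'}\zeta_l\zeta_{l'},\qquad G(\zeta)=\sum_{l,l'=0}^kG_{l,l'}\zeta_l\zeta_{l'}.$$

We name the classes $(\kappa,y)$, where $\kappa=1,\dots,K/2$ and $y=\pm1$. Each $\kappa$ has a list of $M$ labeled patterns.

Every position $t=1,\dots,M$ in a list has a fixed *address*. Divide the positions into $\lceil M/q^2\rceil$ groups, and arrange each group in a $q\times q$ array. The address consists of two unit coordinate vectors $\mathbf a_0,\mathbf b_0\in\mathbb R^{2n}$, indicating the pairs (group, row) and (group, column). There are enough coordinates, since $q\lceil M/q^2\rceil\le2n$.

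**The doubling construction**

For each $\kappa$ independently, draw independent seeds $\mathbf z_1,\dots,\mathbf z_L$ from $\mathcal Z_w$. Produce each of the $M$ entries of list $\kappa$ as follows, with fresh randomness.

1. Draw a fair sign $y$.
2. At each *level* $j=1,\dots,L$, draw a planted record $(I_j,r_j)$ of $\mathbf z_j$ and a fair sign $\sigma_j$. Let $F_j$ and $G_j$ be the values of $F$ and $G$ on the entries of $\mathbf z_j$ selected by $I_j$. Put
$$\beta_j=\begin{cases}+1&\text{if }\sigma_iF_i=-y\text{ for all }i<j,\\-1&\text{otherwise,}\end{cases}\qquad \tau_j=\beta_jr_j. \tag{6}$$
3. Writing $I_j=(i_1,\dots,i_k)$ and $i_0=0$, put, for $l=0,\dots,k$,
$$\mathbf a_{j,l}=\mathbf e_{i_l},\qquad \mathbf b_{j,l}=2^{j-2}\sigma_j\sum_{l'=0}^k\left(F_{l,l'}+\tau_jG_{l,l'}\right)\mathbf e_{i_{l'}}. \tag{7}$$
4. Concatenate $\mathbf a_0$ and all $\mathbf a_{j,l}$ into $\mathbf a\in\mathbb R^D$, where $D=2n+L(k+1)(n+1)$. Form $\mathbf b$ likewise. The entry has class $(\kappa,y)$ and pattern
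$$\mathbf x=(\mathbf a,\ \mathbf b,\ \Gamma,\ \Gamma\kappa,\ 0,\dots,0)\in\mathbb R^d. \tag{8}$$

The resulting problem is the uniform distribution on the $KM/2$ entries.

In (8), $\Gamma=d^{O(1)}$ is a fixed integer such that $\Gamma^2>K^2(\|\mathbf a\|^2+\|\mathbf b\|^2)$ for all possible $\mathbf a,\mathbf b$. We take $n$ large enough that $d\ge4D+4$. All coordinates are rational numbers of $O(\log d)$ bits. Note that the pattern is a function of $\kappa$, $t$ and the triples $(I_j,\sigma_j,\tau_j)$ alone.

Rule (6) is the gambler's strategy of doubling the stake until the first win. In the absence of noise,

$$h_j:=\tfrac12\sigma_j(F_j+\tau_jG_j)=\begin{cases}\sigma_jF_j&(\beta_j=+1,\text{ a bet}),\\0&(\beta_j=-1,\text{ a pass}).\end{cases} \tag{9}$$

Unless every bet is lost, $\sum_j2^{j-1}h_j$ equals $y$. This sum is a low-rank bilinear form in $\mathbf a$ and $\mathbf b$, while the records conceal which levels are bets. The addresses let us repair the few exceptional entries at a small cost in rank. That repair adapts the compression of sparse errors by Jain, Lin and Sahai [22].

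**Theorem 1** *For all large $n$ and every $w$, the following hold with probability at least $1-1/n$.*

*(i) For each $\kappa$, there is a matrix $\mathbf W_\kappa$ of rank at most $(k+13)L$ such that every entry of list $\kappa$ satisfies*

$$\mathbf a^T\mathbf W_\kappa\mathbf b=y. \tag{10}$$

*(ii) The problem is $(K,d,p)$-separable whenever $(k+14)L\le p\le d/2$.*

**Proof.** Given in Appendix A. $\square$

### 3.3 Hardness Property of the Construction

The decision to bet depends on the seeds, so it might seem to leak information about them. However, $\beta_j$ depends only on $y$ and the levels below $j$. This lets us replace the planted records by null records one level at a time, starting from the top.

**Theorem 2** *Fix $\delta>0$. Suppose that an efficient design method uses an efficiently computable number $m\le\delta KM/2$ of training patterns. Suppose also that, for all large $n$ and every $w$, it is correct with probability at least $1/2+\delta$, averaged over the doubling construction. Then a randomized polynomial-time algorithm distinguishes $M\lceil\log_2n\rceil^4$ planted records from null records, with both error probabilities tending to zero.*

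**Proof.** Given in Appendix B. $\square$

Together, the two theorems give our main result.

**Theorem 3** *Assume the following.*

- *a1) $H(P,\xi,c)$ holds for a split predicate $P$ of $k$ inputs, a rational $0<c\le1$, and $0\le\xi\le n^{-2c}$.*
- *a2) $K(d)$ and $p(d)$ are computable in time polynomial in $d$, $K$ is even, $2\le K\le d^{O(1)}$, and*
$$(k+14)\lceil2\log_2Kd\rceil\le p\le d/2.$$

*Fix an efficient design method, a rational $0<\varepsilon<c$, and $\delta>0$. For infinitely many $d$, there is a $(K,d,p)$-separable problem, with coordinates of $O(\log d)$ bits, on which the method has error probability greater than $1/2-\delta$ when given*

$$m=\lfloor Kd^{\,1+c-\varepsilon}\rfloor \tag{11}$$

*training patterns.*

**Proof.** Suppose instead that the error probability is at most $1/2-\delta$ on all such problems for all large $d$. Take $q=\lfloor n^{c-\varepsilon/2}\rfloor$, which satisfies $q\le n$ and $q^2\xi\le1$.

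By Theorem 1, for every $w$ and all large $n$, the probability of a correct decision on the constructed problem is at least

$$(1-1/n)(1/2+\delta)\ge1/2+\delta/2.$$

By (5) and (11),

$$\frac{m}{KM}=O\!\left(n^{-\varepsilon/2}\log^6n\right)\longrightarrow0.$$

Theorem 2 therefore applies with $\delta/2$ in place of $\delta$. For large $n$, its distinguisher uses at most $n^{1+c-\varepsilon/4}$ records. This contradicts a1). $\square$

Under h3), the lower bound $Kd^{2-\varepsilon}$ matches the exponent in (3). At the smallest permitted $p$, (2) shows that $Kd$ times logarithmic factors would suffice with unlimited computation.

### 3.4 One-Dimensional Subspaces

In applications such as speaker recognition, a pattern is a sequence of *frames* $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$, and the discriminant function is $\sum_l\|\mathbf P_s\mathbf x_l\|^2$. Both arguments of Section 2.2 remain valid in this setting. Here the logarithmic subspace dimension can be exchanged for a logarithmic number of frames.

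**Theorem 4** *Under a1), the conclusion of Theorem 3 holds for $K=2$ and $p=1$ with patterns of $O(\log d)$ frames.*

**Proof.** Let $T=(k+13)L$, so that $2TD\le d$ for large $n$. Divide the first $2TD$ coordinates into two halves, each with $T$ blocks of length $D$. Frame $l$ contains $\mathbf a$ in block $l$ of the first half, $\mathbf b$ in block $l$ of the second half, and zeros elsewhere.

When (10) holds, write $\mathbf W_1=\sum_{l=1}^T\mathbf u_l\mathbf v_l^T$. Concatenate the factors into $\mathbf u$ and $\mathbf v$. Take the class subspaces to be the lines spanned by $(\mathbf u/\|\mathbf u\|,\ \pm\mathbf v/\|\mathbf v\|,\ \mathbf 0)$. Their discriminant functions differ by

$$\frac{2}{\|\mathbf u\|\|\mathbf v\|}\sum_{l=1}^T(\mathbf u_l^T\mathbf a)(\mathbf v_l^T\mathbf b)=\frac{2y}{\|\mathbf u\|\|\mathbf v\|}, \tag{12}$$

so the problem is separable. The frames are an efficiently computable function of (8). A design method for them is thus also one for the doubling construction, and the proof of Theorem 3 applies. $\square$

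By (12), the label is an exact linear measurement of $\mathbf u\mathbf v^T$. The same conditional lower bound therefore holds for predicting noiseless linear measurements of a rank-one matrix under an arbitrary measurement distribution.

For a single frame and $p=1$, we use a different hypothesis. Let $\mathbf u$ be a uniform unit vector in $\mathbb R^n$. A *planted vector* $\mathbf v$ is standard Gaussian on $\mathbf u^\perp$ and has $\mathbf u^T\mathbf v=\sigma+h/n$. The fair sign $\sigma$, the standard normal variable $h$ and the Gaussian component are independent. Vectors are supplied to $n$ binary places.

**Hypothesis h4).** *For every $s<2$, no randomized polynomial-time algorithm distinguishes $\lfloor n^s\rfloor$ independent planted vectors with a common $\mathbf u$ from standard Gaussian vectors, with both error probabilities tending to zero.*

This is a version of the problem in [13, 14]. The inverse-polynomial noise matters, since lattice methods solve the noiseless case [23]. Unlike a1), h4) already posits data hidden near a quadric, so the reduction is short.

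**Theorem 5** *Under h4), the conclusion of Theorem 3 holds for $K=2$, $p=1$ and $c=1$.*

**Proof.** Put $d=n+1$ and $\theta=1/\lceil n^{3/4}\rceil$. From each $\mathbf v$ and a fair sign $y$, form $((1+y\theta)\mathbf v,\,1)$. Round its coordinates to multiples of $n^{-2}$, and give it label $y$. The finite input precision changes the rounded pattern only with exponentially small probability.

In the planted case, $|h|\le n^{1/4}/4$ and $\|\mathbf v\|\le n$, except with probability $e^{-\Omega(\sqrt n)}$. On this event, the projection of the rounded pattern onto $(\mathbf u,0)$ has length greater than $1$ if $y=1$ and less than $1$ if $y=-1$. The lines spanned by $(\mathbf u,0)$ and $(\mathbf 0,1)$ thus separate the problem conditioned on this event. A method contradicting the theorem would be correct with probability at least $1/2+\delta-o(1)$, for every $\mathbf u$.

In the Gaussian case, the two class distributions are roundings of $N(\mathbf 0,(1\pm\theta)^2\mathbf I)$. Their Kullback–Leibler divergence is $O(n\theta^2)=o(1)$. The training set is independent of the labeled test pattern, so Pinsker's inequality bounds the probability of a correct decision by $1/2+o(1)$.

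Run the method on $\lceil\log_2n\rceil$ disjoint batches of $m+1$ vectors, and compare its success frequency with $1/2+\delta/2$. By Hoeffding's inequality, this distinguishes the two cases with errors tending to zero. It uses at most $n^{2-\varepsilon/2}$ vectors for large $n$, contradicting h4). $\square$

## 4 Conclusions

We have examined whether the small number of parameters in SM can be turned into a small training set by efficient minimum error learning. For subspaces of logarithmic dimension, hardness of sparse parity with noise implies a polynomial gap, even when a recognizer without errors exists. Under h3), or under h4) for two lines, the gap is essentially as large as it can be. Under these hypotheses, no efficient choice of learning coefficients, loss function or initialization removes it.

The results are conditional and concern worst-case problems, so they are compatible with the success of LSM and MELS on natural data. We have not derived the exponent 2 from sparse parity alone. Nor have we extended Theorem 3 to constant $p$ with a single frame.

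## Appendix

### A Proof of Theorem 1

Call an entry *bad* if one of its $L$ records is reversed by noise, or if $\sigma_jF_j=-y$ at every level. Given the seeds, entries are independent, and each is bad with probability at most $L\xi+2^{-L}$. Since $q^2\xi\le1$ and $q^2\le2^L$, the expected number of bad entries in a group is at most $L+1\le2L$.

A union bound over subsets of size $12L$ shows that a group contains at least $12L$ bad entries with probability at most

$$\frac{(2L)^{12L}}{(12L)!}\le(e/6)^{12L}\le2^{-12L}. \tag{13}$$

There are at most $KM\le2^L$ groups in all lists together. With probability at least $1-2^{-11L}\ge1-1/n$, every group therefore has fewer than $12L$ bad entries. We assume this from now on.

*Part (i).* Fix $\kappa$, and write $\bar{\mathbf z}_j=(1,\mathbf z_j)$. By (7), every entry satisfies

$$\sum_{l=0}^k(\bar{\mathbf z}_j^T\mathbf a_{j,l})(\bar{\mathbf z}_j^T\mathbf b_{j,l})=2^{j-2}\sigma_j(F_j+\tau_jG_j)=2^{j-1}h_j. \tag{14}$$

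Suppose that the entry is not bad. Then $r_j=F_jG_j$, so $\tau_jG_j=\beta_jF_j$, which gives (9). Let $J$ be the first level with $\sigma_JF_J=y$. By (6), the bets are exactly the levels $j\le J$. Hence

$$\sum_{j=1}^L2^{j-1}h_j=-y\sum_{j<J}2^{j-1}+2^{J-1}y=y. \tag{15}$$

For each group, form the $q\times q$ matrix of residuals $y-\sum_j2^{j-1}h_j$, with zeros in unused cells. By (15), it has fewer than $12L$ nonzero entries. It therefore factors as $\mathbf U\mathbf V^T$ with $\mathbf U,\mathbf V\in\mathbb R^{q\times12L}$.

Stack these factors over the groups, and pad with zero rows to obtain $\tilde{\mathbf U},\tilde{\mathbf V}\in\mathbb R^{2n\times12L}$. The two vectors of an address refer to the same group. Thus $\mathbf a_0^T\tilde{\mathbf U}\tilde{\mathbf V}^T\mathbf b_0$ is the residual of that entry.

Let $\mathbf W_\kappa$ be block diagonal, with first block $\tilde{\mathbf U}\tilde{\mathbf V}^T$, followed by $k+1$ copies of $\bar{\mathbf z}_j\bar{\mathbf z}_j^T$ for each $j$. Its rank is at most $12L+(k+1)L$. By (14), it satisfies (10) for every entry.

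*Part (ii).* We first convert a bilinear form into two orthogonal projections.

**Lemma 1** *Let $\mathbf W\ne\mathbf 0$ be a $D\times D$ matrix of rank $\rho$ and spectral norm $\|\mathbf W\|$. There are $\rho$-dimensional subspaces of $\mathbb R^{2D}$ whose projections $\mathbf P_\pm$ satisfy*

$$\|\mathbf P_+(\mathbf a,\mathbf b)\|^2-\|\mathbf P_-(\mathbf a,\mathbf b)\|^2=\frac{2\,\mathbf a^T\mathbf W\mathbf b}{\|\mathbf W\|}. \tag{16}$$

**Proof.** Take a singular value decomposition $\mathbf W=\sum_{l=1}^\rho\omega_l\mathbf u_l\mathbf v_l^T$. Choose $\phi_l$ with $\sin2\phi_l=\omega_l/\|\mathbf W\|$. For either choice of sign, the vectors $(\cos\phi_l\,\mathbf u_l,\ \pm\sin\phi_l\,\mathbf v_l)$ are orthonormal. The squared projections onto their two spans differ by $\sum_l2\sin2\phi_l\,(\mathbf u_l^T\mathbf a)(\mathbf v_l^T\mathbf b)$. $\square$

Define the subspace of class $(\kappa,\pm1)$ as the orthogonal sum of three parts:

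- the corresponding subspace of Lemma 1 for $\mathbf W_\kappa$;
- the line spanned by $(1,\kappa)$ in the next two coordinates;
- enough axes from the zero coordinates of (8) to make the dimension $p$.

This is possible because $(k+13)L+1\le p\le d/2\le d-2D-2$.

Consider a pattern of class $(\kappa,y)$. Equations (10) and (16) give

$$g_{\kappa,y}-g_{\kappa,-y}=2/\|\mathbf W_\kappa\|>0.$$

Also, $g_{\kappa,y}\ge\Gamma^2(1+\kappa^2)$. For $\kappa'\ne\kappa$ and either $y'$,

$$g_{\kappa',y'}\le\|\mathbf a\|^2+\|\mathbf b\|^2+\Gamma^2\frac{(1+\kappa\kappa')^2}{1+\kappa'^2}.$$

Since $(1+\kappa^2)(1+\kappa'^2)-(1+\kappa\kappa')^2=(\kappa-\kappa')^2\ge1$ and $1+\kappa'^2\le K^2$, we obtain

$$g_{\kappa,y}-g_{\kappa',y'}\ge\Gamma^2/K^2-\|\mathbf a\|^2-\|\mathbf b\|^2>0. \tag{17}$$

Thus every entry is recognized correctly. $\square$

### B Proof of Theorem 2

We use a hybrid argument. All random choices below can be simulated with fair bits to exponentially small error, which does not affect the conclusion.

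For $0\le w\le n$ and $0\le j\le L$, define the experiment $E_{w,j}$ as follows.

1. Choose a list $\kappa$ and a position $t$ uniformly.
2. Build every other list by the doubling construction. Build list $\kappa$ in the same way at levels $1,\dots,j$. At each level $i>j$ of each of its entries, choose $(I_i,\sigma_i,\tau_i)$ uniformly and independently of everything else.
3. Draw $m$ training entries uniformly from all lists, with replacement. Run the design method with the pattern at $(\kappa,t)$ as the test pattern.

Let $\pi_{w,j}$ be the probability of a correct answer. The experiment $E_{w,L}$ is the unmodified design task, so $\pi_{w,L}\ge1/2+\delta$.

**Lemma 2** $\pi_{w,0}\le1/2+\delta/2$.

**Proof.** In $E_{w,0}$, the signs $y$ of list $\kappa$ are independent of each other and of all patterns. The test entry is drawn for training with probability at most $2m/(KM)$. Otherwise its sign is independent of the method's input, and the answer is correct with probability at most $1/2$. Hence $\pi_{w,0}\le1/2+m/(KM)\le1/2+\delta/2$. $\square$

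It follows that, for every $w$, some $j\ge1$ satisfies

$$\pi_{w,j}-\pi_{w,j-1}\ge\frac{\delta}{2L}. \tag{18}$$

**Lemma 3** *For $j\ge1$, there is a polynomial-time test $R_{w,j}$ on $M$ records with the following property. It accepts with probability $\pi_{w,j}$ if the records are planted with a seed drawn from $\mathcal Z_w$. It accepts with probability $\pi_{w,j-1}$ if they are null.*

**Proof.** Carry out $E_{w,j}$, using the given records as the level-$j$ records of list $\kappa$. Accept if the method answers correctly.

The test does not need the seed of the given records. By (6), it computes $\beta_j$ from $y$ and the lower levels, which it generates itself. It then sets $\tau_j=\beta_jr_j$. The value $F_j$ would be needed only to compute $\beta_i$ for $i>j$, and $E_{w,j}$ does not use these.

Planted records therefore reproduce $E_{w,j}$ exactly. With null records, each $\tau_j$ is a fair sign independent of all the other choices, which reproduces $E_{w,j-1}$. $\square$

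We now construct the distinguisher. Put $S=\lceil\log_2n\rceil^4$, and divide the given records into $S$ batches of size $M$. Relabel the indices in each batch by an independent uniform permutation of $\{1,\dots,n\}$. Null batches remain independent null batches. If the records come from a fixed seed with $w_0$ negative entries, the relabeled batches are independent, and each is distributed as a planted batch with a seed from $\mathcal Z_{w_0}$.

For every pair $(w,j)$, run $R_{w,j}$ with fresh randomness on each relabeled batch. Run it also on $S$ newly generated null batches. Let $\Delta_{w,j}$ be the first acceptance frequency minus the second. Answer "planted" if some $\Delta_{w,j}$ exceeds $\delta/(4L)$.

Conditionally on the seed, if there is one, $\Delta_{w,j}$ is an average of $S$ independent variables in $[-1,1]$. Since $L=O(\log n)$, Hoeffding's inequality gives

$$\Pr\left\{|\Delta_{w,j}-\mathrm E\Delta_{w,j}|\ge\frac{\delta}{4L}\right\}\le2\exp\left(-\frac{S\delta^2}{32L^2}\right)=e^{-\Omega(\log^2n)}. \tag{19}$$

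For null records, every expectation is zero. A union bound over the $(n+1)L$ pairs shows that the error probability tends to zero.

For planted records, Lemma 3 and (18) give a level $j$ with $\mathrm E\Delta_{w_0,j}\ge\delta/(2L)$. By (19), the answer is "planted" with probability tending to one, uniformly over the seed. The algorithm runs in polynomial time and uses $SM$ records. $\square$
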